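# A Normalization Layer Can Be Blind to About 2n/3 Derivatives of the Loss, but No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. showed that batch normalization (BN) blocks the first derivative and the diagonal second derivatives of a loss shared by the samples of a mini-batch. We determine how far this blindness can be extended by any permutation-equivariant layer, whatever its architecture. At batch size $n$, a non-collapsed layer whose gradient has finite variance is blind to at most $2n/3$ derivatives, and we construct one that is blind to $2n/3-O(\log n)$. If the gradient has a finite $p$-th moment, the answer is $2n/(p+1)-O(\log n)$, whenever $n$ is a prime power or $n>p!$. We also find the exact cost of blocking the off-diagonal entries of the Hessian. The obstruction is topological: finite gradient moments force ties among the outputs, and Gauss quadrature forbids those ties.

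## 1 Introduction

Batch normalization [1] gives each feature mean zero and variance one over a mini-batch. Zhou et al. [2] pointed out a consequence for training. Suppose that all samples share one loss, and expand it in a Taylor series with gradient $\mathbf g$ and Hessian $\mathbf H$. Then neither $\mathbf g$ nor the diagonal of $\mathbf H$ sends any signal to earlier layers, while the off-diagonal entries still send some.

We ask whether this list can be made longer. Could a deep stack of normalized layers, or an operation not yet invented, also hide the third derivative, or the first hundred? On one channel, hiding $k$ derivatives means fixing the first $k$ moments of the output batch. Replacing each sample by its rank fixes all moments, but that map moves only by jumps and cannot be trained through. The meaningful question concerns layers with usable gradients.

A count of dimensions allows $k$ up to $n-1$. **We prove that the true limit is set by the tail of the gradient, and that it is about $2n/3$ when the gradient has finite variance.** Let $J$ be the Jacobian of the layer at a Gaussian batch. Theorems 1, 2 and 3 give three conclusions.

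**1.** *Blindness to $k\ge2$ derivatives and $\mathbb E\|J\|^p<\infty$ force $(p+1)k\le 2n$, if $n$ is a prime power or $n>p!$.*

**2.** *Such a layer exists whenever $(p+1)(k+C\log k)\le 2n$, for an absolute constant $C$.*

**3.** *Blindness to $\mathbf g$ and all of $\mathbf H$, on $D\ge\log_2(n+1)$ channels with nonsingular covariance, forces $\mathbb E\|J\|^{n-D}=\infty$. Batch whitening has every lower moment finite.*

## 2 Related work

The closest work is Zhou et al. [2], from which we take the notion of blindness. They treat one standard BN operation and derivatives of order at most two. Other layers normalize more statistics. Huang et al. [3] whiten the batch, and Eftekhari and Papyan [4] push activations toward a Gaussian shape. We know of no earlier limit on how much a general layer can normalize.

Yang et al. [5] proved that gradients explode with depth in random BN networks. Meterez et al. [6] avoided this with orthogonal weights and linear activations, and Soleymani et al. [7] proved exponential Lipschitz lower bounds for deep normalized networks. Those results concern particular architectures. Dym et al. [8] gave architecture-free topological obstructions to continuous canonicalization. Our layers are allowed singularities, as BN has, and we measure how severe these must be.

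Sets of vectors with prescribed first $k$ power sums are known as Vandermonde varieties. Following Arnold and Givental, Kostov [9] proved that their sorted strata are contractible. Lien and Schabert [10] showed that the strata are generically dual to a simplicial sphere. Suppose that any $c$ gaps between consecutive sorted entries can be closed at once. For $k\ge3$, their result limits $c$ to $(n-k)/2$. Lemmas 1 and 5 show that for large $k$ the best possible $c+1$ is about $2n/k$.

Several ideas in the proofs are borrowed. Lemma 2 uses the Özaydin–Volovikov theorem [11, 12] in the manner of the constraint method [13], together with a divisibility argument like that of Erdős and Szekeres [14]. Restricting a Sobolev map to a generic skeleton, as in Lemma 3, goes back to White [15]. Lemma 1 uses the Chebyshev–Markov–Stieltjes argument [16], and the geometrically spaced poles in Lemma 4 follow Newman [17].

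## 3 The limit of blindness

Let $\mathbf X\in\mathbb R^{d\times n}$ hold $n$ samples as columns. A **layer** is a Borel map $F:\mathbb R^{d\times n}\to\mathbb R^{D\times n}$ with two properties.

- It commutes with permutations of the samples.
- It has no jumps. That is, it is differentiable almost everywhere, with Jacobian $J$, and it is absolutely continuous on the segment $[\mathbf X,\mathbf X']$ for almost every pair of endpoints.

The second property ensures that back-propagated gradients account for every change in the output. It holds if $F$ is locally Lipschitz off an algebraic set of codimension at least two. In particular, it holds for BN when $n\ge3$. As in [2], we omit BN's stabilizing constant. A layer in this sense may be a whole network.

Let $\mathbf y^{(1)},\dots,\mathbf y^{(n)}$ be the outputs. The layer is **blind to order $k$** if, almost everywhere,
$$\frac{\partial}{\partial\mathbf X}\sum_{i=1}^nP(\mathbf y^{(i)})=0\qquad\text{for every polynomial }P\text{ of degree at most }k.$$
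Thus it blocks all Taylor terms of a shared loss up to order $k$. It is **collapsed** if its $n$ outputs coincide for almost every batch. On one channel, Theorems 1 and 2 of [2] say that BN is blind to order two.

Expectations are taken over independent standard Gaussian entries of $\mathbf X$. The impossibility results need only independent samples whose common density is bounded below on some ball.

**• Case 1: One output channel.** The outputs of a layer blind to order $k\ge2$ lie almost surely in a compact **moment variety**
$$V=\Big\{y\in\mathbb R^n:\ \sum_i y_i^j=m_j\ \text{ for } 1\le j\le k\Big\}.$$
Write $y_{(1)}\le\dots\le y_{(n)}$ for the sorted entries. The $j$-th **gap** is $\Delta_j(y)=y_{(j+1)}-y_{(j)}$. We say that $y$ **closes** a set $S\subset\{1,\dots,n-1\}$ if $\Delta_j(y)=0$ for all $j\in S$.

**Lemma 1** (proof in Appendix C). *Let $V$ be an infinite moment variety of order $k\ge2$. There is a nonempty set $S$ of consecutive indices, closed by no point of $V$, with $|S|\lceil k/2\rceil\le n$. The inequality is strict if $k$ is even.*

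For a group $G$ of permutations of the samples, let $E_cG$ be the join of $c+1$ copies of $G$. Its points are the formal convex combinations $\sum_{j=0}^ct_j\omega_j$ with $\omega_j\in G$.

**Lemma 2** (proof in Appendix C). *Let $S$ consist of $c\ge1$ consecutive indices, and suppose that $n$ is a prime power or $n>c!$. There is a group $G$ such that every continuous equivariant map $E_cG\to\mathbb R^n$ takes a value that closes $S$.*

**Lemma 3** (proof in Appendix C). *Let $V$ be compact and $\mathcal B$ be closed, disjoint subsets of $\mathbb R^{D\times n}$, and let $c\ge1$. Suppose that every continuous equivariant map $E_cG\to\mathbb R^{D\times n}$ meets $\mathcal B$. Then every layer with values almost surely in $V$ has $\mathbb E\|J\|^c=\infty$.*

**Theorem 1** (proof in Appendix D). *Let $p\ge1$ and $k\ge2$ be integers, and suppose that $n$ is a prime power or $n>p!$. If a non-collapsed layer is blind to order $k$ and $\mathbb E\|J\|^p<\infty$, then*
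$$(p+1)\lceil k/2\rceil\le n .$$
*The inequality is strict if $k$ is even.*

For the converse we need a variety on which every small set of gaps can be closed. The main step is to move one sample across the whole range at a cost of about $k/2$ samples.

**Lemma 4** (proof in Appendix C). *There is an absolute constant $C_0$ with the following property. For each $m\ge3$, there are a real polynomial $\Lambda$ and a continuous path $(\xi_t,Q_t)$, $0\le t\le1$, such that:*

1. *$\xi_t\in[-1,1]$, with $\xi_0=1$ and $\xi_1=-1$;*
2. *$Q_t$ is a real polynomial of degree at most $m+C_0\log m$, with $Q_t(0)=1$ and no zero in $|z|\le1$;*
3. *$(1-2\xi_tz+z^2)\,Q_t(z)\equiv\Lambda(z)\pmod{z^m}$.*

Call $V$ **regular** if the gradients of its $k$ defining power sums are independent at every point of $V$. Call it **$c$-flexible** if each set of $c$ gaps is closed by some point of $V$.

**Lemma 5** (proof in Appendix C). *There is an absolute constant $C>0$ such that, if $c\ge1$, $k\ge2$ and $(c+1)(k+C\log k)\le2n$, then a regular $c$-flexible moment variety of order $k$ exists.*

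**Lemma 6** (proof in Appendix C). *Suppose that a regular $c$-flexible moment variety of order $k$ exists, where $2\le k<n$ and $1\le c\le n-2$. Then there is a layer $F:\mathbb R^n\to\mathbb R^n$ with these properties:*

1. *It is blind to order $k$, but not to order $k+1$.*
2. *Its output almost surely has mean zero and variance one.*
3. *It weakly preserves the order of the samples, and is invariant under shifts and positive scalings of the input.*
4. *$\mathbb P(\|J\|>t)=O(t^{-c-1})$ as $t\to\infty$.*

**Theorem 2** (proof in Appendix D). *Let $p\ge1$ and $k\ge2$ be integers with $(p+1)(k+C\log k)\le2n$. There is a layer with properties 1–3 of Lemma 6 such that $\mathbb E\|J\|^q<\infty$ for all $0<q<p+1$.*

**Corollary 1** (proof in Appendix D). *Let $K(n,p)$ be the largest order of blindness of a non-collapsed one-channel layer with $\mathbb E\|J\|^p<\infty$. Let $1\le p\le n-2$ be an integer, and suppose that $n$ is a prime power or $n>p!$. Then, for an absolute constant $C'$,*
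$$\frac{2n}{p+1}-C'\log n\ \le\ K(n,p)\ \le\ \frac{2n}{p+1}.$$
*In particular, $K(n,2)=2n/3-O(\log n)$ for all batch sizes $n\ge4$.*

**• Case 2: Several output channels.** Here blindness to order two includes the off-diagonal part of $\mathbf H$, which BN does not fully block [2]. Let $s(n)\le\log_2(n+1)$ be the number of ones in the binary expansion of $n$.

**Theorem 3** (proof in Appendix D). *Let $s(n)\le D\le n-2$. Every layer with $D$ output channels that is blind to order two and has nonsingular output covariance satisfies $\mathbb E\|J\|^{n-D}=\infty$. Batch whitening is such a layer, and it satisfies $\mathbb E\|J\|^q<\infty$ for all $0<q<n-D$.*

**Findings.** BN has finite gradient moments of every order below $n-1$. Hiding the rest of the Hessian lowers this threshold to $n-D$. Hiding $k$ derivatives lowers it to about $2n/k$. Within the hypotheses above, no depth, width or choice of activation avoids either cost.

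**The reason for the limit.** A finite $c$-th gradient moment makes a layer behave continuously on typical $c$-dimensional families of batches. On a suitable symmetric family, any $c$ prescribed consecutive gaps must then close somewhere. But $k$ fixed moments determine $\lceil k/2\rceil$ quadrature nodes. Each node keeps a gap open in its own range of ranks, and one of these ranges has length at most $2n/k$.

**Does an actual loss see the heavy tail?** Take the loss $\sum_i(y_i-e_i)^2$ with independent random labels $e_i=\pm1$. For a layer blind to order two, its gradient is $-2J^\top e$. The second moment of this gradient is $4\,\mathbb E\|J\|_F^2$, so it is infinite whenever $\mathbb E\|J\|^2$ is.

## 4 Examples

We ran no experiments. The following cases can be checked by hand.

**• BN attains Theorem 1.** For $n\ge3$, the Jacobian of BN has norm $1/\sigma$, where $n\sigma^2\sim\chi^2_{n-1}$. Its $p$-th moment is finite exactly when $p+1<n$. This is the bound for $k=2$.

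**• The third derivative halves the threshold.** Let $n\ge5$ and $c=\lfloor(n-1)/2\rfloor-1$. A set $S$ of $c$ gaps omits some $i<n/2$ and some $j>n/2$. The sorted $0/1$ vectors with a step at $i$ and at $j$ have negative and positive skewness, respectively. Every vector on the segment between them is nonconstant and closes $S$.

Hence each variety of order three with positive variance and small enough skewness is $c$-flexible. By Sard's theorem one of them is regular, so Lemma 6 applies.

**• Batch size 64.** The results give the following values.

| Blocked terms | Largest integer $p$ allowing $\mathbb E\Vert J\Vert^p<\infty$ |
|---|---|
| 2 derivatives | 62, attained by BN |
| 3 derivatives | 30 or 31 |
| 16 derivatives | at most 6 |
| 43 derivatives | at most 1 |
| $\mathbf g$ and all of $\mathbf H$, 32 channels | 31, attained by whitening |
| $\mathbf g$ and all of $\mathbf H$, 62 channels | 1, attained by whitening |

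## 5 Conclusions and discussion

The blindness found by Zhou et al. extends from two derivatives to a constant fraction of the batch size. Under finite gradient variance, that fraction is two thirds.

*Limitations.* Theorem 2 is an existence result. It gives no efficient algorithm, and its tail constant depends on $n$, $k$ and $p$. All results concern exact blindness, which a positive stabilizing constant gives up in exchange for bounded gradients. We do not know whether the logarithmic term is needed, or whether the arithmetic hypothesis of Theorem 1 can be removed. Lemma 2 does need some such hypothesis, by a theorem of Avvakumov and Kudrya [18].

## Appendix A: Overview

Appendix B states the outside results that we use. Appendix C proves the six lemmas. Appendix D deduces the theorems and the corollary.

## Appendix B: Preliminaries

**Blindness fixes moments.** By Fubini's theorem, almost every segment meets a given null set in a set of length zero. So if a layer is blind to $P$, then $\sum_iP(\mathbf y^{(i)})$ is absolutely continuous with zero derivative along almost every segment. It is therefore constant almost everywhere. In the same way, for almost every pair,
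$$\|F(\mathbf X')-F(\mathbf X)\|\le\|\mathbf X'-\mathbf X\|\int_0^1\big\|J\big(\mathbf X+s(\mathbf X'-\mathbf X)\big)\big\|\,ds.\tag{1}$$

**Borsuk–Ulam theorem** [11, 12]. The complex $E_cG$ is $c$-dimensional and $(c-1)$-connected, and $G$ acts freely on it by left multiplication. Let $G\cong(\mathbb Z/\ell)^a$ with $\ell$ prime. Let $W$ be a real representation of dimension $N\ge1$ with no nonzero fixed vector. Then every continuous equivariant map $E_NG\to W$ has a zero.

**Block groups.** Partition the samples into blocks whose sizes are powers of a prime $\ell$. Identify each block with a vector space over $\mathbb Z/\ell$, and let $G$ be the product of the translation groups of the blocks. This *block group* has the form $(\mathbb Z/\ell)^a$. Its fixed vectors in $\mathbb R^n$ are those that are constant on each block.

**Kostov's theorem** ([9, Theorem 1.1]; see [10, Lemma 2.7]). For a moment variety $V$ and a set of gaps $S$, the set $V_S$ of sorted points of $V$ that close $S$ is empty or contractible.

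For $k\ge2$, a nonempty $V_S$ is also compact and semialgebraic, hence homeomorphic to a contractible finite polyhedron. It is therefore an absolute retract: a continuous map into $V_S$ from a closed subset of a metric space extends to the whole space.

**Gauss quadrature** [16]. A finitely supported probability measure on $\mathbb R$ with at least $r$ atoms has the same moments up to order $2r-1$ as some probability measure with exactly $r$ atoms.

## Appendix C: Proofs of Lemmas 1–6

### C.1 Proof of Lemma 1

Suppose that some point of $V$ has at most $k/2$ distinct entries. Let $P$ be the monic polynomial with those values as simple roots. Then $\sum_iP(y_i)^2=0$ throughout $V$, so $V$ is finite, contrary to assumption. Hence every point of $V$ has more than $k/2$ distinct entries.

Put $r=\lceil k/2\rceil$. Let $\gamma=\sum_{j=1}^rw_j\delta_{\nu_j}$, with $\nu_1<\dots<\nu_r$, be the Gauss quadrature of the empirical measure of a point of $V$. Put $W_j=w_1+\dots+w_j$, $W_0=0$, and
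$$S_j=\{i\in\mathbb Z:\ nW_{j-1}<i<nW_j\}.$$
These are $r$ disjoint subsets of $\{1,\dots,n-1\}$.

Let $y\in V$ have empirical measure $\mu\ne\gamma$. We claim that $y$ closes no $S_j$. The function $\Phi(x)=\mu(-\infty,x]-\gamma(-\infty,x]$ is a nonzero step function with compact support. Integration by parts shows that it is orthogonal to all polynomials of degree at most $2r-2$. It therefore changes sign at least $2r-1$ times.

On the other hand, $\Phi\ge0$ to the left of $\nu_1$, $\Phi\le0$ from $\nu_r$ on, and $\Phi$ is nondecreasing on each $[\nu_j,\nu_{j+1})$. Its signs thus form a subsequence of
$$+,\ (-,+),\ \dots,\ (-,+),\ -,$$
which has $2r$ terms. All these terms must occur. Consequently $W_{j-1}<\mu(-\infty,\nu_j]<W_j$. The integer $i=n\mu(-\infty,\nu_j]$ lies in $S_j$, and $y_{(i)}\le\nu_j<y_{(i+1)}$. This proves the claim.

If $\gamma$ is not the empirical measure of a point of $V$, let $S$ be the smallest $S_j$. Then $r|S|\le n-1$.

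Otherwise $r>k/2$, so $k$ is odd and $r\ge2$, and all $nW_j$ are integers. Choose $j$ with $w_j\le1/r$. Add to $S_j$ one of $nW_{j-1},nW_j$ that lies in $\{1,\dots,n-1\}$. The resulting set $S$ has $nw_j\le n/r$ elements. Points with empirical measure $\gamma$ leave the added gap open, and the claim covers all other points. ∎

### C.2 Proof of Lemma 2

*Step 1: some prime $\ell$ divides $\binom nl$ for all $l\in S$.* If $n$ is a power of a prime, that prime works. Otherwise write $S=\{i,\dots,j\}$. For $l\in S$,
$$\binom nl\frac{l!}{i!}=\binom ni\frac{(n-i)!}{(n-l)!},$$
so $\binom ni$ divides $\binom nl\,j!/i!$. If the numbers $\binom nl$ had greatest common divisor one, then $\binom ni\le j!/i!$. This reads
$$n(n-1)\cdots(n-i+1)\le j!=c!\cdot j(j-1)\cdots(j-i+2).$$
Since $j\le n-1$, it gives $n\le c!$, contrary to the hypothesis.

*Step 2: the group.* Partition the samples according to the base-$\ell$ expansion of $n$, and let $G$ be the block group. Let $U$ be its fixed space, $W=U^\perp$ and $N=\dim W$. We have $N\ge1$ because $\ell\le n$.

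If $u\in U$ and $\Delta_l(u)>0$, then the $l$ smallest entries of $u$ fill a union of blocks. Lucas's theorem then gives $\ell\nmid\binom nl$, so $l\notin S$. Thus every vector of $U$ closes $S$.

*Step 3: the obstruction.* Suppose that no value of a continuous equivariant map $f:E_cG\to\mathbb R^n$ closes $S$. Define
$$h(y)_i=\sum_{l\in S}\min\{(y_i-y_{(l)})_+,\ \Delta_l(y)\}.$$
The map $h$ is continuous and equivariant. It keeps the gaps in $S$ and sets all other gaps to zero. Each of its values is a linear combination of $c$ vectors with entries in $\{0,1\}$.

Let $\varphi$ be $h\circ f$ followed by orthogonal projection onto $W$. By Step 2, $\varphi$ never vanishes. Its image lies in finitely many subspaces of dimension at most $c$.

If $c\ge N$, restricting $\varphi$ to $E_NG$ contradicts the Borsuk–Ulam theorem. If $c<N$, choose generic $v_1,\dots,v_{N-c}\in W$. For every choice of $\omega_l\in G$, the vectors $\omega_lv_l$ are then linearly independent modulo each of those subspaces. Writing $t=t_0+\dots+t_c$, define on $E_NG$ the map
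$$\sum_{j=0}^Nt_j\omega_j\ \longmapsto\ t\,\varphi\Big(\sum_{j=0}^c\frac{t_j}{t}\,\omega_j\Big)+\sum_{l=1}^{N-c}t_{c+l}\,\omega_{c+l}v_l ,$$
where the first term is zero if $t=0$. This map is continuous and equivariant. At a zero, independence forces every $t_{c+l}=0$, and then $\varphi$ vanishes. So it has no zero, which again contradicts the Borsuk–Ulam theorem. ∎

### C.3 Proof of Lemma 3

Let $\delta=\operatorname{dist}(V,\mathcal B)>0$. Let $\Omega$ be the set of batches whose samples all lie in a fixed ball. Take independent uniform $\mathbf X_0,\dots,\mathbf X_c\in\Omega$, and define a random equivariant map on $E_cG$ by
$$\Psi\Big(\sum_jt_j\omega_j\Big)=\sum_jt_j\,\omega_j\mathbf X_j\in\Omega .$$
Some $t_j$ is at least $1/(c+1)$. Hence the density of $\Psi(u)$ is at most a constant times the input density, uniformly in $u$. For distinct $u,v$ in one simplex, the pair $(\Psi(u),\Psi(v))$ has a joint density, so (1) holds for it almost surely.

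Triangulate the standard $c$-simplex with mesh $O(1/M)$ and $O(M^c)$ edges. Use this triangulation on every simplex of $E_cG$, giving at most $C_1M^c$ edges in total. The constants $C_1,C_2,C_3$ in this proof do not depend on $M$ or $R$.

Interpolate $F\circ\Psi$ linearly from the vertices. The result is continuous and equivariant, so it meets $\mathcal B$. Its vertex values lie almost surely in $V$. Therefore, almost surely, the values at the two ends of some edge differ by at least $\delta$.

By the union bound, there is a fixed edge $uv$ for which this happens with probability at least $a_M=1/(C_1M^c)$. Choose a subevent $A$ of probability exactly $a_M$, and put $Z_s=\Psi((1-s)u+sv)$. On $A$, inequality (1) and Jensen's inequality give
$$\delta^c\le C_2M^{-c}\int_0^1\|J(Z_s)\|^c\,ds .$$
Take expectations over $A$, and split according to whether $\|J(Z_s)\|\le R$. This gives
$$\frac{\delta^c}{C_1C_2}\le R^ca_M+C_3\,\mathbb E\big[\|J\|^c\,\mathbf 1_{\|J\|>R}\big].$$
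Let $M\to\infty$. The last expectation is then bounded below by a positive constant independent of $R$. Hence $\mathbb E\|J\|^c=\infty$. ∎

### C.4 Proof of Lemma 4

Let $h$ be a real rational function with no pole in the closed unit disc. Call $(\xi,h)$ *admissible* if the zeros of $1-z^mh$ in the closed disc, with multiplicity, are exactly the two zeros of $1-2\xi z+z^2$.

We construct a continuous path of admissible pairs from $\xi=1$ to $\xi=-1$. It has $h_t=R_t/\Lambda$, where $R_t$ and $\Lambda$ have degree $O(\log m)$. The denominator $\Lambda$ is fixed, has no zero in the closed disc, and satisfies $\Lambda(0)=1$. The lemma then follows with
$$Q_t=\frac{\Lambda-z^mR_t}{1-2\xi_tz+z^2}.$$

Fix a small absolute constant $\epsilon>0$. Put $\lambda=\epsilon/m$ and
$$z=\frac{1-\lambda w}{1+\lambda w},\qquad\zeta(w)=z^m .$$
The closed disc corresponds to $\operatorname{Re}w\ge0$ together with $\infty$. Let $z_\tau$ correspond to $w=i\tau$, and let $\xi(\tau)=\operatorname{Re}z_\tau$. Then $\xi(0)=1$, and $z\mapsto-z$ corresponds to $w\mapsto1/(\lambda^2w)$.

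For $\tau>0$, call $h$ *peaked at $\tau$* if $z_\tau^mh(z_\tau)=1$ and $|h|<1$ on the unit circle away from $z_\tau,\bar z_\tau$. These functions form a convex set. For each of them, $\operatorname{Re}(1-z^mh)>0$ in the open disc, by the maximum principle. This positivity forces the two boundary zeros to be simple. So $(\xi(\tau),h)$ is admissible.

*Step 1: the middle range $1\le\tau\le\lambda^{-2}$.* Let $L=\lceil\log_2\lambda^{-2}\rceil=O(\log m)$, and put
$$B(w)=\prod_{j=0}^L\frac{2^j-w}{2^j+w},\qquad u(x)=\sum_{j=0}^L\frac{2^jx}{4^j+x^2}.$$
For real $x\neq 0$, the $j$-th term of $u$ has modulus at most $\min(2^j/|x|,\,|x|/2^j)$. Hence $|u|\le4$ on the real line. Also $u(\tau)\ge2/5$, since $\tau/2^j\in[1,2]$ for some $j$.

The odd polynomial $T(x)=\sin\big(17\arcsin(x\sin\frac\pi{34})\big)$ has degree 17. It satisfies $T(1)=1$ and $|T|\le1$ on $[-10,10]$. The polynomial
$$\psi_\tau(z)=z^2-\tfrac1{16}\big(1-2\xi(\tau)z+z^2\big)^2$$
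has modulus $1-(\cos\theta-\xi(\tau))^2/4$ at $z=e^{i\theta}$. Define $\beta$ by $e^{-i\beta}=z_\tau^{m+2}B(i\tau)^{17}$, and set
$$h_\tau=\psi_\tau(z)\,B(w)^{17}\Big[\cos\beta+i\sin\beta\;T\Big(\frac{u(-iw)}{u(\tau)}\Big)\Big].$$

Since $u$ and $T$ are odd, $h_\tau$ has real coefficients. The factor $B^{17}$ cancels the poles at $w=2^j$. Apart from the polynomial $\psi_\tau$, what remains is bounded at $w=\infty$ and has the fixed denominator $\prod_j(2^j+w)^{34}$.

On the imaginary axis, $|B|=1$ and the bracket has modulus at most one. At $w=i\tau$ the bracket equals $e^{i\beta}$. Thus $h_\tau$ is peaked at $\tau$. It depends continuously on $\tau$ and has degree $O(\log m)$.

*Step 2: the edge range $0\le\tau\le1$.* Put
$$h^0_\tau=\frac{2w+1-\tau^2}{(1+w)^2},\qquad\text{so that}\qquad1-h^0_\tau=\frac{w^2+\tau^2}{(1+w)^2}.$$
On the half-plane $H=\{\operatorname{Re}w\ge-1/2\}$ we have $|\zeta|\le2$ and $|\zeta'|=O(\epsilon)$, uniformly in $m$. Hence $|\zeta-1|=O(\epsilon|w|)$ and $(\zeta-1)h_\tau^0=O(\epsilon)$ on $H$. We use the following criterion.

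$(*)$ *Suppose that $h$ is real rational, $h-h_\tau^0=O(\epsilon)$ on $H$, and $1-\zeta h$ vanishes at $\pm i\tau$ (doubly if $\tau=0$). Then $(\xi(\tau),h)$ is admissible, provided $\epsilon$ is small enough.*

Indeed, $1-\zeta h=1-h_\tau^0+O(\epsilon)$ on $H$. Also $|1-h_\tau^0|\ge1/25$ when $\operatorname{Re}w=-1/2$ or $|w|\ge2$. By Rouché's theorem, $1-\zeta h$ has exactly two zeros in $H\cup\{\infty\}$. They must be the prescribed ones.

Let $aw+b$ be the linear interpolant of $(1+w)^2/\zeta(w)$ at $\pm i\tau$, or its linear Taylor polynomial if $\tau=0$. Its coefficients are real and continuous in $\tau$. Since $1/\zeta=1+O(\epsilon)$ on $|w|\le2$, Cauchy's formula gives $a=2+O(\epsilon)$ and $b=1-\tau^2+O(\epsilon)$. Therefore
$$\tilde h_\tau=\frac{aw+b}{(1+w)^2}$$
satisfies $(*)$.

*Step 3: joining the two ranges at $\tau=1$.* Put $s=(w-1)/(w+1)$. Then $s(i)=i$, $|s|\le3$ on $H$, and $h_1^0=(1-s^2)/2$. Write $1/\zeta(i)=e^{i\beta}$ with $\beta=O(\epsilon)$, and set
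$$h^*=h_1^0\cdot\Big(\cos\beta+\frac{3s+s^3}2\sin\beta\Big).$$
Then $\zeta(i)h^*(i)=1$ and $h^*-h^0_1=O(\epsilon)$ on $H$. So $(*)$ applies along the whole segment from $\tilde h_1$ to $h^*$.

On the imaginary axis write $s=e^{i\phi}$. For small $\epsilon$,
$$|h^*|^2=\sin^2\phi\,\big(1+2\sin2\beta\cos^3\phi+3\sin^2\beta\cos^2\phi\big)\le1-\cos^4\phi .$$
Thus $h^*$ is peaked at $1$. By convexity, so is every function on the segment from $h^*$ to $h_1$.

*Step 4: the other edge.* The reflection $(\xi,h(z))\mapsto(-\xi,(-1)^mh(-z))$ preserves admissibility. It sends functions peaked at $1$ to functions peaked at $\lambda^{-2}$. Join $h_{\lambda^{-2}}$ to the reflection of $h^*$ by a segment. Then follow the reflection of the path from $\tilde h_0$ to $h^*$ backwards, ending at $\xi=-1$.

The edge pieces have the fixed denominator $(1+w)^5$ or its reflection. Express all the denominators in $z$, and let $\Lambda$ be their product, scaled so that $\Lambda(0)=1$. ∎

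### C.5 Proof of Lemma 5

Put $m=k+1$, $m'=m+C_0\log m$ and $N=n-c$. If $C$ is large enough, the hypothesis gives
$$2N\ge cm'+m.\tag{2}$$

Let $e$ be a real polynomial of degree less than $m$ with $e(0)=0$. For $t\in[0,1]^c$, put
$$q^0_t=\prod_{l=1}^cQ_{t_l},\qquad q_t=q_t^0+\big(q_t^0e\bmod z^m\big).$$
By compactness, if $e$ is small enough, no $q_t$ has a zero in the closed disc. Also $\deg q_t\le cm'$. Define
$$P_t(z)=q_t(z)+z^{2N}q_t(1/z).$$
By (2), $P_t\equiv q_t\pmod{z^m}$.

The function $z^{2N}q_t(1/z)/q_t(z)$ is analytic in the disc, vanishes at $0$, and has modulus one on the circle. Hence $P_t$ has no zero in the open disc. It is palindromic, so it has none outside the closed disc either. Being real and palindromic of degree $2N$ with $P_t(0)=1$, it factors as
$$P_t(z)=\prod_{i=1}^N\big(1-2\eta_i(t)z+z^2\big),\qquad-1\le\eta_1(t)\le\dots\le\eta_N(t)\le1,$$
with each $\eta_i$ continuous in $t$.

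Let $y(t)\in\mathbb R^n$ list the numbers $\eta_1(t),\dots,\eta_N(t),\xi_{t_1},\dots,\xi_{t_c}$. By Lemma 4,
$$\prod_{i=1}^n\big(1-2y_i(t)z+z^2\big)\equiv\Lambda^c\,(1+e)\pmod{z^m}.$$
The logarithm of the left side is $-2\sum_{j\ge1}\frac{z^j}j\sum_iT_j(y_i(t))$, where $T_j$ is the Chebyshev polynomial of degree $j$. So the first $k$ power sums of $y(t)$ do not depend on $t$, and they define a moment variety $V(e)$.

As $e$ ranges over a neighborhood of zero, these power sums fill an open subset of $\mathbb R^k$. By Sard's theorem, we can fix $e$ so that $V(e)$ is regular.

Now let $|S|=c$. Closing the gaps in $S$ divides the ranks into $N$ consecutive blocks, of sizes $n_1,\dots,n_N$. Let $i_1,\dots,i_c$ list each index $i$ exactly $n_i-1$ times. The function $\xi_{t_l}-\eta_{i_l}(t)$ is nonnegative when $t_l=0$ and nonpositive when $t_l=1$. By the Poincaré–Miranda theorem, these $c$ functions have a common zero. At that zero, $y(t)$ consists of the numbers $\eta_i(t)$, each repeated $n_i$ times. It therefore closes $S$. ∎

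### C.6 Proof of Lemma 6

After a shift and a positive scaling, we may assume that the points of $V$ have mean zero and variance one.

*Step 1: compact coordinates.* Let $\rho(x)$ be the $(c+1)$-th smallest gap of $x$. The set $Z=\{\rho=0\}$ is a finite union of subspaces of codimension $c+1\ge2$. For sorted $x\notin Z$, put
$$a_j(x)=\min\{1,\Delta_j(x)/\rho(x)\},\qquad b(x)=\mathrm{BN}(x).$$
The standard deviation of $x$ is at least $\rho(x)/(2\sqrt n)$. So $(a,b)$ has local Lipschitz constant $O(1/\rho)$, with constants depending on $n$. It takes values in the compact set $\mathcal A$ of pairs $(a,b)$ such that:

- $a\in[0,1]^{n-1}$ has at most $c$ entries less than one;
- $b$ is sorted, with mean zero and variance one;
- $\Delta_j(b)\le2\sqrt n\,a_j$ for all $j$.

Let $\mathcal A_S\subset\mathcal A$ be the closed set on which $a_j=0$ for all $j\in S$. It is empty when $|S|>c$.

*Step 2: a continuous map.* We build a continuous $f:\mathcal A\to V_\emptyset$ with $f(\mathcal A_S)\subset V_S$ for all $S$. Start by setting $f(a,b)=b$ on the closed set where $b\in V$. This respects the required inclusions.

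Now treat the sets $S$ in order of decreasing size, from $c$ to $0$. At each stage, $f$ is already defined on a closed subset of $\mathcal A_S$. Its values there lie in $V_S$, because $\mathcal A_S\cap\mathcal A_{S'}=\mathcal A_{S\cup S'}$. Flexibility makes $V_S$ nonempty. By Kostov's theorem, $f$ extends over $\mathcal A_S$ with values in $V_S$.

*Step 3: a Lipschitz map.* Approximate the first entry of $f$, and each gap $\Delta_j\circ f$, uniformly within $\eta$ by Lipschitz functions. Replace each gap approximation $\phi_j$ by $(\phi_j-\eta)_+$. These functions define a Lipschitz map $f_1$ into sorted vectors. It is within $O(\eta)$ of $f$, and $\Delta_j(f_1)=0$ whenever $a_j=0$. Put
$$f_2=\chi b+(1-\chi)f_1,\qquad\chi=\big(1-\operatorname{dist}(b,V)/\eta\big)_+ .$$
Then $f_2$ is Lipschitz and sorted, has the same tie property, and equals $b$ when $b\in V$. By compactness, $f_2\to f$ uniformly as $\eta\to0$.

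Since $V$ is a compact smooth manifold, the nearest-point projection $\pi$ onto $V$ is single-valued and smooth near $V$. For small $\eta$, the map $\pi\circ f_2$ is therefore Lipschitz. By uniqueness, $\pi$ commutes with permutations, so it preserves ties. It also preserves sortedness, because sorting a point of $V$ cannot increase its distance to a sorted vector.

*Step 4: the layer.* Put $F(x)=\pi f_2(a(x),b(x))$ for sorted $x\notin Z$. Tied inputs give tied outputs, so $F$ extends equivariantly to a locally Lipschitz map on $\mathbb R^n\setminus Z$. Set $F=0$ on $Z$. This is a layer, and its values off $Z$ lie in $V$. So it is blind to order $k$ and has property 2. Property 3 holds by construction.

We have $\|J\|=O(1/\rho)$. If $\rho(x)\le t$, then $x$ is within distance $O(t)$ of $Z$, an event of probability $O(t^{c+1})$. This proves property 4.

It remains to exclude blindness to order $k+1$. By regularity, every point of $V$ has at least $k$ distinct entries. So the $k$ power sums keep rank $k$ at such points when restricted to a hyperplane $y_i=y_j$. Each such hyperplane therefore meets $V$ in positive codimension, and $V$ contains a point with $n$ distinct entries.

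At that point the first $k+1$ power sums have independent gradients. So the last of them is not constant on $V$ nearby. Since $F$ is continuous off $Z$ and is the identity on $V\setminus Z$, it is not blind to order $k+1$. ∎

## Appendix D: Proofs of Theorems 1, 2, 3, and Corollary 1

### D.1 Proof of Theorem 1

The layer takes values almost surely in a moment variety $V$. If $V$ were finite, $F$ would be constant along almost every segment, and hence almost everywhere. Equivariance would then make it collapsed. So $V$ is infinite.

Take $S$ from Lemma 1, and put $c=|S|$. Suppose that $c\le p$. Then Lemma 2 applies. The set $\mathcal B$ of vectors that close $S$ is closed and disjoint from $V$. Lemma 3 gives $\mathbb E\|J\|^c=\infty$, a contradiction. Hence $p+1\le|S|$, and the bound in Lemma 1 finishes the proof. ∎

### D.2 Proof of Theorem 2

The hypothesis implies $k<n$ and $p\le n-2$. Apply Lemmas 5 and 6 with $c=p$, and integrate the tail bound. ∎

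### D.3 Proof of Theorem 3

*The impossibility.* The output almost surely has a fixed mean and a fixed nonsingular covariance. The set $V$ of such matrices is compact. It is disjoint from the closed set $\mathcal B$ of matrices whose centered rows are linearly dependent.

Since $s(n)\le D\le n$, repeatedly halving terms of the binary expansion writes $n$ as a sum of exactly $D$ powers of two. Let $G$ be the corresponding block group, and let $c=n-D$. The space $\mathbf 1^\perp\subset\mathbb R^n$ is the sum of $D-1$ trivial representations and $c$ nontrivial sign characters.

Consider the vector bundle $E_cG\times_G\mathbf 1^\perp$ over $E_cG/G$, which has rank $n-1$. By the Whitney product formula, its Stiefel–Whitney class $w_c$ is the image of a product of $c$ nonzero linear forms in the polynomial ring $H^*(BG;\mathbb F_2)$. That product is nonzero. The map $H^c(BG;\mathbb F_2)\to H^c(E_cG/G;\mathbb F_2)$ is injective, because $E_cG$ is $(c-1)$-connected. Hence $w_c\ne0$.

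Suppose that a continuous equivariant map $E_cG\to\mathbb R^{D\times n}$ avoided $\mathcal B$. Its centered rows would give $D$ everywhere independent sections of this bundle. That would force $w_j=0$ for all $j>n-1-D$, including $j=c$. So every such map meets $\mathcal B$, and Lemma 3 gives $\mathbb E\|J\|^{n-D}=\infty$.

*Whitening.* Take $d=D$. In an orthonormal basis of $\mathbf 1^\perp$, the centered input is a standard Gaussian $D\times(n-1)$ matrix $A$. Whitening sends $A$ to $\sqrt n\,(AA^\top)^{-1/2}A$. This map is smooth off the rank-deficient matrices, which have codimension $n-D\ge2$. So it is a layer, and it is blind to order two.

By orthogonal equivariance, it suffices to differentiate at $A=[\operatorname{diag}(\sigma_i),0]$. In a direction $Y$, the derivative of $(AA^\top)^{-1/2}A$ has entries
$$\frac{Y_{ij}-Y_{ji}}{\sigma_i+\sigma_j}\quad(j\le D),\qquad\frac{Y_{ij}}{\sigma_i}\quad(j>D).$$
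Therefore
$$\|J\|^2\le n\,\sigma_{\min}^{-2}\le n\operatorname{tr}(AA^\top)^{-1}=n\sum_{i=1}^D\delta_i^{-2},$$
where $\delta_i$ is the distance from row $i$ of $A$ to the span of the other rows. Since $\delta_i^2\sim\chi^2_{n-D}$, we get $\mathbb E\|J\|^q<\infty$ for $0<q<n-D$. ∎

### D.4 Proof of Corollary 1

BN shows that $K(n,p)\ge2$, so Theorem 1 gives the upper bound. Let $k=\lfloor2n/(p+1)-C\log n\rfloor$, which is at most $n$. If $k\ge2$, Theorem 2 gives $K(n,p)\ge k$. If $k<2$, BN already gives this inequality. Enlarging the constant absorbs the rounding. For $p=2$, the condition $n>p!$ holds for every $n\ge4$. ∎
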